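# Scale-free Exponential Set-point Regulation of Uncertain Linear Inverter Models over Uniformly Connected Directed Graphs with Unknown Bounded Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper presents a scale-free protocol that regulates the normalized reactive powers of the generators of a Microgrid to a constant reference. Each generator is an unknown single-input single-output linear system whose eigenvalues are stable or at the origin. Only its number of integrators and the sign of its low-frequency gain are known. Each controller receives one weighted sum of relative outputs, and no controller states are exchanged. The graph is directed and time-varying, has bounded weights, and needs to be connected to the reference only on average, uniformly over windows of some unknown length. The delays are arbitrary bounded measurable functions of time. Without additive noise, an adaptation law with unsynchronized local timers gives exponential regulation from every initial state, at a rate independent of that state. A second, time-invariant law gives asymptotic regulation and bounds the mean error by a constant times the mean noise. An explicit counterexample shows that an earlier high-gain protocol, proposed for double integrators with undirected time-varying graphs and constant delays, can fail under its stated hypotheses.**

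## I. INTRODUCTION

Secondary voltage control of a Microgrid requires the inverter interfaced distributed generators (IIDGs) to share a demand for reactive power in prescribed proportions. A distributed implementation has to cope with failing links, lost packets and varying delays. It is therefore desirable that the protocol be *scale-free*, meaning that its design uses no information about the graph or the number of IIDGs.

Nojavanzadeh, Lotfifard, Liu, Saberi and Stoorvogel [1] reduce each IIDG to a double integrator and propose a protocol with increasing adaptive gains, related to those of [2]. Their main theorem asserts asymptotic regulation for identical, exactly known agents that measure their full relative states. The graph is undirected and connected at every instant, and the delays are constant. The part of the proof that concerns delays applies a frequency-domain criterion for linear time-invariant systems to a nonlinear time-varying loop. We show that the theorem is false as stated, so a different protocol is needed even in that setting.

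Other results cover parts of the problem. First-order agents tolerate time-varying graphs, delays and disturbances [3]–[5]. For higher-order agents, time-varying delays and intermittent links are treated in [6], [7] with the help of local measurements or exchanged controller variables. The scale-free protocol of [8] allows arbitrary constant delays, but it assumes a fixed graph and a known discrete-time model, and it exchanges controller states. The non-collaborative adaptive protocol of [9] avoids this exchange for known minimum-phase agents of relative degree one, on fixed graphs without delays. Time-varying networks of integrator chains are treated in [10] by composing first-order consensus operators, which takes more information than one relative output. In [11], slowing all agents by a common, sufficiently small factor gives practical synchronization under constant delays. Several of these works admit agents that are excluded here, such as nonlinear or exponentially unstable ones. To our knowledge, however, no earlier scale-free protocol attains exponential regulation from relative outputs alone under the graphs and delays considered here, even for identical double integrators.

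The contributions are as follows.

1. Theorem 1 gives exponential regulation to a constant reference on directed, uniformly jointly connected graphs with bounded weights and unknown bounded time-varying delays. The rate does not depend on the initial state, and the gains stay bounded and bounded away from zero.
2. Relative velocities and exact models are not needed. The agents are single-input single-output linear systems with eigenvalues that are stable or at the origin. They may be heterogeneous, non-minimum-phase and of unknown order, provided each knows its number of integrators and the sign of its low-frequency gain.
3. Theorem 2 gives a time-invariant variant with asymptotic regulation and a linear bound on the effect of additive noise.
4. Theorem 3 gives a counterexample to [1, Theorem 1] for every choice of its design matrix.

The design borrows several ideas from single-loop control: low-gain integral control and its adaptive versions [12], [13], dynamic low gain for delayed integrator chains [14], exponentially weighted adaptation [15], and leakage [16]. The new difficulty in a network is that the agents lower their gains independently, so no bound on the ratios of the gains is available in advance. Lemma 1 resolves it by an input-output estimate that is independent of these ratios. Its Lyapunov function is inspired by the weighted sums of sorted states in [17].

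Section II describes the IIDG model. Section III states the protocol and the main theorems. Section IV examines three scenarios, including the counterexample, and Section V concludes. The proofs are in the appendices.

## II. MODELLING OF UNCERTAIN IIDGs FOR DISTRIBUTED CONTROL

Let $\Delta Q^i$ be the deviation of the reactive power of IIDG $i$ from its dispatched value, let $\alpha^i$ be its participation factor, and put $y^i=\Delta Q^i/\alpha^i$. After neglecting the inner current loop and applying feedback linearization, [1, Section II] obtains

$$\ddot y^i=u^i,\qquad i=1,\dots,N. \tag{1}$$

With $y^r=\Delta Q_{ref}$, the objective is

$$\lim_{t\to\infty}\big(y^i(t)-y^r\big)=0,\qquad i=1,\dots,N. \tag{2}$$

As in the error equations of [1, Appendix A], $y^r$ is constant. The outer loop that computes it from the pilot-bus voltage is not analyzed here.

To allow for neglected dynamics, gain errors and offsets, we replace (1) by

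$$\dot x^i=A^ix^i+B^iu^i+d^i,\qquad y^i=C^ix^i, \tag{3}$$

where $u^i$ and $y^i$ are scalars and $d^i$ is a constant vector. The dimension of $x^i$ may depend on $i$. Let $G^i(s)=C^i(sI-A^i)^{-1}B^i$.

**Assumption 1** Every nonzero eigenvalue of $A^i$ has negative real part. If $m_i\ge0$ is the algebraic multiplicity of the eigenvalue zero, then

$$b_i:=\lim_{s\to0}s^{m_i}G^i(s)>0 .$$

Controller $i$ knows $m_i$ and nothing else about (3). A low-frequency gain known to be negative is handled by changing the sign of $u^i$. Model (1) has $m_i=2$ and $b_i=1$.

The determinant of $\begin{pmatrix}sI-A^i&-B^i\\ C^i&0\end{pmatrix}$ equals $\det(sI-A^i)G^i(s)$, which has a nonzero limit at $s=0$. Hence there is a unique pair $(x_*^i,u_*^i)$ with

$$A^ix^i_*+B^iu^i_*+d^i=0,\qquad C^ix^i_*=y^r. \tag{4}$$

## III. DISTRIBUTED COOPERATIVE CONTROL OF UNCERTAIN IIDGs

Regard the reference as node $0$, with $y^0\equiv y^r$. The only signal available to controller $i$ is the scalar

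$$\bar\zeta^i(t)=\sum_{j=0}^Na_{ij}(t)\Big(y^i\big(t-\sigma_{ij}(t)\big)-y^j\big(t-\tau_{ij}(t)\big)\Big)+\nu^i(t). \tag{5}$$

The weights $a_{ij}\ge0$ are measurable, with $a_{ii}=0$. The delays $\sigma_{ij},\tau_{ij}$ are measurable with values in $[0,\bar\tau]$ for some unknown $\bar\tau<\infty$. The noise $\nu^i$ is locally integrable. The expanded Laplacian $\bar L(t)\in\mathbb R^{N\times N}$ has entries

$$\bar\ell_{ii}=\sum_{j=0}^Na_{ij},\qquad \bar\ell_{ij}=-a_{ij}\quad(i\ne j). \tag{6}$$

**Definition 1** For $\gamma\ge\beta>0$ and $T>0$, the set $\mathbb G_{\beta,\gamma,T,N}$ consists of all time-varying directed graphs such that, for every $t\ge0$, all $\bar\ell_{ii}(t)\le\gamma$ and

$$\frac1T\int_t^{t+T}\sum_{i\in S}\ \sum_{j\in\{0,\dots,N\}\setminus S}a_{ij}(s)\,ds\ge\beta \tag{7}$$

for every nonempty $S\subseteq\{1,\dots,N\}$.

Condition (7) holds if, in each window of length $T$, every IIDG can be reached from node $0$ along edges of mean weight at least $\beta$. The graph may be disconnected at every instant, and no dwell-time is imposed.

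**Remark 1** The graphs of [1, Theorem 1] are undirected and satisfy $\beta I\le\bar L(t)\le\gamma I$ for all $t$. They belong to $\mathbb G_{\beta,\gamma,T,N}$ for every $T$, since $\bar\ell_{ii}\le\gamma$ and the integrand in (7) equals $\mathbf 1_S^T\bar L\mathbf 1_S\ge\beta$.

**Proposed protocol:** With $\varepsilon_i=\rho_i^{-1/3}$ and $\chi^i_{m_i+1}=0$, IIDG $i$ uses

$$
\begin{aligned}
\dot u^i&=\chi^i_1-\varepsilon_i\bar\zeta^i,\\
\dot\chi^i_l&=\chi^i_{l+1}-\binom{m_i}{l}\Big(\chi^i_1-\varepsilon_i\bar\zeta^i+\varepsilon_i^{2l+1}\bar\zeta^i\Big),\qquad l=1,\dots,m_i .
\end{aligned}\tag{8}
$$

The parameter $\rho_i$ is generated either by

$$\dot\rho_i=\min\big\{1,e^{\theta_i/\rho_i}|\bar\zeta^i|\big\}-\frac{\rho_i-1}{\theta_i},\qquad \dot\theta_i=1,\qquad 1\le\rho_i(0)\le\theta_i(0), \tag{9}$$

or by

$$\dot\rho_i=\min\{1,|\bar\zeta^i|\},\qquad \rho_i(0)\ge1. \tag{10}$$

The timers $\theta_i$ may start from different values. For frozen $\varepsilon_i$, the transfer function of (8) is

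$$-\frac{\varepsilon_i}{s}\left(\frac{s+\varepsilon_i^2}{s+1}\right)^{m_i}.$$

Thus a persistent error lowers the gain, in contrast to the protocol of [1].

Both laws keep $\rho_i\ge1$ and $|\dot\rho_i|\le1$. For (9), the product $\theta_i(\rho_i-1)$ is nondecreasing, so $\rho_i\ge1$. This gives $\dot\rho_i\le1$, hence $\rho_i\le\theta_i$, and hence $\dot\rho_i\ge-1$. The closed loop is measurable in time and locally Lipschitz in the state history, and (3), (5), (8) are linear with bounded coefficients once the $\rho_i$ are given. Every initial state with a compatible continuous output history on $[-\bar\tau,0]$ therefore determines a unique locally absolutely continuous solution on $[0,\infty)$.

Define

$$e^i=y^i-y^r,\qquad X^i=\big(x^i-x^i_*,\ u^i-u^i_*,\ \chi^i_1,\dots,\chi^i_{m_i}\big).$$

The symbols $e,X,\bar\zeta,\nu$ denote the stacked vectors, and $|\cdot|$ is the maximum norm. The initial data have *size at most* $r\ge1$ if $|X(0)|$, $\max_{[-\bar\tau,0]}|e|$, all $\rho_i(0)$ and, where present, all $\theta_i(0)$ are at most $r$. Finally, $\mathcal P$ denotes the list consisting of $N,\beta,\gamma,T,\bar\tau$ and the triples $(A^i,B^i,C^i)$.

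The first theorem concerns law (9) and the second concerns law (10).

**Theorem 1 (exponential regulation)** *Consider IIDGs (3) satisfying Assumption 1, with a constant reference, information (5) with $\nu=0$, and protocol (8), (9). There are constants $\lambda,\bar\rho>0$ and a function $\Gamma:[1,\infty)\to(0,\infty)$, depending only on $\mathcal P$, with the following property. For every graph in $\mathbb G_{\beta,\gamma,T,N}$, all measurable delays with values in $[0,\bar\tau]$, and all initial data of size at most $r$,*

$$|X(t)|\le\Gamma(r)e^{-\lambda t},\qquad 1\le\rho_i(t)\le\Gamma(r)\qquad(t\ge0). \tag{11}$$

*Moreover, $\rho_i(t)\le\bar\rho$ for $t\ge\Gamma(r)$. In particular, (2) holds with an exponential rate independent of the initial data.*

*Proof:* See Appendix A.

**Theorem 2 (time-invariant protocol with noise)** *Consider IIDGs (3) satisfying Assumption 1, with a constant reference, information (5), and protocol (8), (10). Let $\bar m=2+\max_im_i$. There is a constant $K$, depending only on $\mathcal P$, such that for every graph in $\mathbb G_{\beta,\gamma,T,N}$, all measurable delays with values in $[0,\bar\tau]$, and all initial data of size at most $r$,*

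$$|X(t)|+\int_0^t|X(s)|\,ds\le K\Big(r^{\bar m}+\int_0^t|\nu(s)|\,ds\Big)\qquad(t\ge0). \tag{12}$$

*If $\nu\in\mathcal L_1$, in particular if $\nu=0$, then $X(t)\to0$ and every $\rho_i$ has a finite limit.*

*Proof:* See Appendix B.

**Remark 2** The word scale-free refers to the design. The constants in both theorems depend on the network, and the values produced by the proofs are very conservative. Under persistent noise, (12) bounds the long-run mean error by $K$ times the long-run mean of $|\nu|$, but the gains $\varepsilon_i$ may then tend to zero.

## IV. ANALYTICAL CASE STUDIES

The following scenarios are treated exactly. No numerical simulations are reported.

**Scenario 1:** *The protocol of [1] is used on an undirected, always connected graph with constant delays.*

Write (1) as $\dot x^i=Ax^i+Bu^i$ with $x^i=(y^i,\dot y^i)^T$, and let $x^r=(y^r,0)^T$. The protocol of [1] is

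$$
\begin{aligned}
u^i&=-\rho_iv^i,\qquad \dot\rho_i=(v^i)^2,\\
v^i&=B^TP\Big[\sum_{j=1}^Na_{ij}(t)\big(x^i(t)-x^j(t-\tau_{ij})\big)+a_{i0}\big(x^i(t)-x^r\big)\Big],
\end{aligned}\tag{13}
$$

where $a_{i0}\in\{0,1\}$ and $P>0$ solves $PA+A^TP-PBB^TP+M=0$ for a chosen $M>0$.

**Theorem 3 (failure of the high-gain protocol)** *For every $M>0$ there is an $N$ with the following property. For any positive initial gains $\rho_i(0)$ there are constant delays $\tau_{ij}\in[0,2\pi)$, constant $a_{i0}\in\{0,1\}$, and smooth weights $a_{ij}(t)=a_{ji}(t)\ge0$ with $\beta I\le\bar L(t)\le\gamma I$ for some $\gamma>\beta>0$, such that (1), (13) with $y^r=0$ has a solution in which $N-1$ outputs are sinusoids of amplitude one.*

*Proof:* See Appendix C.

This contradicts [1, Theorem 1]. The example uses different delays in the two directions of a link, which that theorem allows. It does not address the delay-free case or the finite switching families of [1, Theorem 2].

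**Scenario 2:** *The proposed protocol is used on the same network.*

For model (1), protocol (8) reads

$$\dot u^i=\chi_1^i-\varepsilon_i\bar\zeta^i,\qquad \dot\chi^i_1=\chi^i_2-2\chi^i_1+2(\varepsilon_i-\varepsilon_i^3)\bar\zeta^i,\qquad \dot\chi^i_2=-\chi^i_1+(\varepsilon_i-\varepsilon_i^5)\bar\zeta^i .$$

By Remark 1 and Theorem 1, law (9) gives $x^i\to x^r$ exponentially. This holds on the network of Theorem 3 and on every other network admitted by [1, Theorem 1]. The derivatives $\dot y^i$ are not used.

**Scenario 3:** *The IIDGs have unmodelled dynamics and input delays.*

Let IIDG $i$ be a minimal realization of $W^i(s)/s^2$, where $W^i$ is an unknown stable proper rational function with $W^i(0)>0$. Assumption 1 holds with $m_i=2$, so the controller of Scenario 2 applies unchanged.

Suppose in addition that the input acts with an unknown constant delay $h_i$ and has a bounded measurable history. Then $x^i(t+h_i)$ satisfies (3) for $t\ge0$. In terms of the shifted outputs, (5) holds with delays $\sigma_{ij}+h_i$ and $\tau_{ij}+h_j$, where $h_0=0$. Theorems 1 and 2 therefore apply to the shifted states, with delay bound $\bar\tau+\max_ih_i$.

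## V. CONCLUSION

A scale-free low-gain protocol was shown to regulate unknown heterogeneous agents satisfying Assumption 1 to a constant reference, using one relative output per agent. It works on uniformly jointly connected directed graphs with bounded weights and arbitrary bounded time-varying delays. With local timers and no additive noise, convergence is exponential at a rate independent of the initial state. A time-invariant version has a linear noise bound. The high-gain protocol of [1] was shown to admit sustained oscillations under the hypotheses of its main theorem. The outer voltage loop and the nonlinear electrical network remain outside the analysis.

## APPENDIX A

The proof of Theorem 1 needs three lemmas. Relations involving derivatives hold almost everywhere. We use the standard fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. For a nondecreasing Lipschitz function $\psi$ with $\psi(0)=0$, write

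$$\|f\|_t=\int_0^te^{\psi(s)}|f(s)|\,ds,\qquad [f]_t=e^{\psi(t)}|f(t)|+\|f\|_t .$$

**Lemma 1** *There are $\kappa\in(0,1]$ and $C_1$, depending only on $N,\beta,\gamma,T$, with the following property. Let the graph belong to $\mathbb G_{\beta,\gamma,T,N}$, and let the Lipschitz functions $\mu_1,\dots,\mu_N$ satisfy*

$$\mu_i\ge1/\kappa,\qquad|\dot\mu_i|\le\kappa,\qquad\mu_i\dot\psi\le\kappa. \tag{A.1}$$

*If $f$ is locally integrable and $\mu_i\dot z^i=-(\bar L(t)z)^i+f^i$ for all $i$, then*

$$[z]_t\le C_1\big(|\mu(0)|\,|z(0)|+\|f\|_t\big). \tag{A.2}$$

*Proof:* In this proof, $C$ denotes constants depending only on $N,\beta,\gamma,T$.

***Step 1:*** We average the graph by the usual near-identity transformation (see [18, Chapter 10]). Put $\Lambda=\mathrm{diag}\{\mu_i\}$ and

$$\hat L(t)=\frac1T\int_t^{t+T}\bar L(s)\,ds,\qquad Q(t)=\frac1T\int_t^{t+T}(t+T-s)\bar L(s)\,ds .$$

Then $\dot Q=\hat L-\bar L$ and $|Q|\le\gamma T$. Let $v=z-\Lambda^{-1}Qz$. If $\kappa\gamma T\le1/2$, then $|z|/2\le|v|\le2|z|$. Differentiation gives

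$$\Lambda\dot v=-\hat Lz+f+\Lambda^{-1}\dot\Lambda Qz-Q\Lambda^{-1}(f-\bar Lz),$$

and therefore

$$\Lambda\dot v=-\hat Lv+\hat f,\qquad|\hat f|\le C(\kappa|v|+|f|). \tag{A.3}$$

Let $\hat a_{ij}$ be the averaged weights, and put $p_i=|v^i|$ and $p_0=0$. By (A.3),

$$\mu_i\dot p_i\le-\sum_{j=0}^N\hat a_{ij}(p_i-p_j)+|\hat f| . \tag{A.4}$$

***Step 2:*** We construct a Lyapunov function. Let $q=\beta/(4\gamma)\le1/4$, $n=2^N-1$ and $\mu(S)=\sum_{i\in S}\mu_i$. At each time, list the numbers $\mu(S)$ for nonempty $S\subseteq\{1,\dots,N\}$, with multiplicity, as $\Sigma_1\le\dots\le\Sigma_n$. Define

$$\phi(x)=\sum_{l=1}^nq^l\min\{x,\Sigma_l\},\qquad V=\int_0^\infty\phi\big(\mu(\{i:p_i>h\})\big)\,dh .$$

The function $\phi$ is concave, and its slopes on $(0,\Sigma_n)$ lie in $[q^n,1]$. Let $x$ be one of the $\Sigma_l$, and let $k$ be the least index with $\Sigma_k=x$. The one-sided derivatives at $x$ satisfy

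$$\phi'_+(x)\le\sum_{l=k+1}^nq^l\le q\sum_{l=k}^nq^l=q\,\phi'_-(x). \tag{A.5}$$

Choose an ordering $p_{i_1}\ge\dots\ge p_{i_N}$, and put $i_{N+1}=0$, $S_0=\emptyset$ and

$$S_k=\{i_1,\dots,i_k\},\qquad g_k=p_{i_k}-p_{i_{k+1}},\qquad\pi_k=\frac{\phi(\mu(S_k))-\phi(\mu(S_{k-1}))}{\mu_{i_k}} .$$

Then $g_k\ge0$, $\sum_kg_k=|v|$, and

$$V=\sum_{k=1}^Ng_k\,\phi(\mu(S_k))=\sum_{k=1}^N\pi_k\,\mu_{i_k}p_{i_k}. \tag{A.6}$$

Each $\mu(S_k)$ is one of the $\Sigma_l$. Concavity and (A.5) thus give

$$q^n\le\pi_k\le1,\qquad\pi_{k+1}\le q\pi_k, \tag{A.7}$$

whatever the ratios of the $\mu_i$ are. In particular, $q^n|v|\le V\le\sum_i\mu_ip_i$.

***Step 3:*** We differentiate $V$. Its integral formula shows that it is locally Lipschitz in $(p,\mu)$, so it is locally absolutely continuous in time. On the set of times at which a given ordering is valid, its derivative can be computed from the first expression in (A.6).

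Each $\mu(S)$ is Lipschitz in time with constant $N\kappa$. The same holds for each $\Sigma_l$, and hence for each $\phi(\mu(S))$. Consequently,

$$\dot V\le\sum_l\pi_l\mu_{i_l}\dot p_{i_l}+N\kappa|v| . \tag{A.8}$$

For $i,j\in\{0,\dots,N\}$ we have $p_i-p_j=\sum_kg_k\big(\mathbf 1_{S_k}(i)-\mathbf 1_{S_k}(j)\big)$. Also, (A.7) gives $\sum_{l>k}\pi_l\le2q\pi_k$. Using Definition 1, we obtain

$$
\begin{aligned}
\sum_l\pi_l\sum_j\hat a_{i_lj}(p_{i_l}-p_j)
&=\sum_kg_k\Big[\sum_{l\le k}\pi_l\sum_{j\notin S_k}\hat a_{i_lj}-\sum_{l>k}\pi_l\sum_{j\in S_k}\hat a_{i_lj}\Big]\\
&\ge\sum_kg_k\pi_k(\beta-2q\gamma)\ \ge\ \tfrac12\beta q^n|v| .
\end{aligned}
$$

By (A.1), $\dot\psi V\le N\kappa|v|$. Combining these bounds with (A.3), (A.4) and (A.8) yields

$$\frac d{dt}(e^\psi V)\le e^\psi\Big(-\big(\tfrac12\beta q^n-C\kappa\big)|v|+C|f|\Big).$$

Choose $\kappa$ so that also $C\kappa\le\beta q^n/4$. Integration gives (A.2). ∎

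In the next lemma the agent index is omitted. Put $c_l=\binom ml$ and $w_l=-\varepsilon^{2l+1}\bar\zeta$ for $l=0,\dots,m$. Define the $m\times m$ matrix $\mathcal A$ by $(\mathcal Av)_l=v_{l+1}-c_lv_1$, with $v_{m+1}=0$. Its characteristic polynomial is $(s+1)^m$.

**Lemma 2** *Under Assumption 1, there is a constant invertible linear map $X^i\mapsto(z_0,\dots,z_m,\xi)$ that brings (3), (8) to the form*

$$
\begin{aligned}
\dot z_l&=z_{l+1}+bc_lw_l,\qquad l=0,\dots,m,\quad z_{m+1}=0,\\
\dot\xi&=F\xi+\sum_{l=0}^mF_lw_l,\qquad
e^i=z_0+\sum_{l=1}^mh_lz_l+h^T\xi,
\end{aligned}\tag{A.9}
$$

*with $F$ Hurwitz. The map and all coefficients depend only on $(A^i,B^i,C^i)$.*

*Proof:* Equations (8) read $\dot u=\chi_1+w_0$ and $\dot\chi_l=\chi_{l+1}+c_l(w_l-\dot u)$. Regard the $w_l$ as independent inputs. Then $X^i$ obeys a linear time-invariant system whose state matrix is block triangular, with diagonal blocks $A^i$, $0$ and $\mathcal A$. Split it into a Hurwitz part with state $\xi$ and a nilpotent part of dimension $m+1$. Let the nilpotent part have state matrix $J$, output row $c$, and input vector $v_l$ for the input $c_lw_l$.

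Eliminating $\chi$ in the Laplace domain gives $s(s+1)^mu=\sum_{l=0}^mc_ls^{m-l}w_l$. The transfer function from $c_lw_l$ to $e^i$ is therefore $H(s)s^{-l-1}$, where near $s=0$

$$H(s)=\frac{s^mG^i(s)}{(s+1)^m}=\sum_{k\ge0}H_ks^k,\qquad H_0=b .$$

Put $H_k=0$ for $k<0$. Comparing principal parts at $s=0$ gives $cJ^kv_l=H_{l-k}$ for all $k\ge0$.

The matrix $(cJ^kv_l)_{k,l=0}^m$ is thus triangular with diagonal entries $b\ne0$. Hence $v_0,\dots,v_m$ is a basis and $(c,J)$ is observable. With $v_{-1}=0$, we have $cJ^k(Jv_l-v_{l-1})=0$ for all $k$, so $Jv_l=v_{l-1}$. Writing the nilpotent state as $b^{-1}\sum_lz_lv_l$ gives (A.9) with $h_l=H_l/b$. ∎

The third lemma holds for arbitrary gain signals of bounded slope, so it serves both adaptation laws.

**Lemma 3** *Let Assumption 1 hold, and let $\bar m=2+\max_im_i$. There are $\rho_*\ge1$ and $K$, depending only on $\mathcal P$, with the following property. Let the graph belong to $\mathbb G_{\beta,\gamma,T,N}$, and let the $\rho_i$ be Lipschitz with $\rho_i\ge1$ and $|\dot\rho_i|\le1$. Put*

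$$\varepsilon_*=\rho_*^{-1/3},\qquad R=\max\{\rho_*,\rho_1,\dots,\rho_N\},$$

*and suppose $0\le\dot\psi\le\varepsilon_*R^{-2/3}$. Then every solution of (3), (5), (8) with initial data of size at most $r$ satisfies*

$$[X]_t+\|\bar\zeta\|_t+e^{\psi(t)}|\bar\zeta(t)-\nu(t)|\le K\big(r^{\bar m}+\|\nu\|_t\big)\exp\Big(K\int_0^t\vartheta(s)\,ds\Big), \tag{A.10}$$

*where*

$$\vartheta(t)=\sum_{i:\ \rho_i(t)<\rho_*}\min\big\{1,e^{\psi(t)}|\bar\zeta^i(t)|\big\}.$$

*Proof:* Constants $C$ depend only on $\mathcal P$. Constants $K$ may also depend on $\varepsilon_*$, which is taken sufficiently small in terms of $\mathcal P$ and is fixed in Step 2. Put

$$\omega(t)=\sum_{i:\ \rho_i(t)<\rho_*}|\bar\zeta^i(t)|,\qquad D_t=r^{\bar m}+\|\omega\|_t+\|\nu\|_t .$$

***Step 1:*** We replace each gain by a small auxiliary gain and treat the difference as an input. Let $\delta_i=\min\{\varepsilon_i,\varepsilon_*\}$. Then

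$$|\dot\delta_i|\le\delta_i^4,\qquad\dot\psi\le\varepsilon_*\delta_i^2,\qquad|w^i_l|\le\varepsilon_*|\bar\zeta|+\omega. \tag{A.11}$$

For one agent, (A.9) becomes

$$\dot z_l=z_{l+1}-bc_l\delta^{2l+1}\bar\zeta^i+o_l,\qquad o_l=bc_l\big(\delta^{2l+1}-\varepsilon^{2l+1}\big)\bar\zeta^i .$$

The term $o_l$ vanishes unless $\rho_i<\rho_*$, and in that case $\delta=\varepsilon_*$. Hence $\delta^{-2m-2}|o_l|\le K\omega$.

For $l=1,\dots,m$, put $E_l=\delta^{-2l}z_l$ and $\eta_l=E_l-c_lz_0$, and let $E_{m+1}=0$. The terms $bc_l\delta\bar\zeta^i$ cancel in $\dot\eta_l$, and we get

$$(b\delta)^{-1}\dot z_0=-\bar\zeta^i+b^{-1}\delta E_1+(b\delta)^{-1}o_0, \tag{A.12}$$

$$\delta^{-2}\dot\eta_l=(\mathcal AE)_l-2l\,\dot\delta\,\delta^{-3}E_l+\delta^{-2l-2}o_l-c_l\delta^{-2}o_0 . \tag{A.13}$$

From now on, $z_0,\eta,\xi$ denote the vectors stacked over all agents. Put

$$Z=|z_0|+|\eta|+|\xi|,\qquad W_t=\|Z\|_t+\|\bar\zeta\|_t<\infty .$$

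For $l\ge1$ we have $|E^i_l|\le CZ$ and $|z^i_l|\le C\varepsilon_*^2Z$. By (A.9) and (A.11),

$$
\begin{gathered}
|X|\le CZ,\qquad|e-z_0|\le C(\varepsilon_*Z+|\xi|),\\
|\dot e|\le C\big(\varepsilon_*Z+\varepsilon_*|\bar\zeta|+|\xi|+\omega\big).
\end{gathered}\tag{A.14}
$$

Since $\delta_i(0)^{-1}\le(\rho_*r)^{1/3}$, the quantities $|\xi(0)|$, $\delta_i(0)^{-1}|z_0(0)|$ and $\delta_i(0)^{-2}|\eta^i(0)|$ are at most $Kr^{\bar m}$.

***Step 2:*** We carry out a small-gain argument. For a Hurwitz matrix $F$, a quadratic Lyapunov function provides a norm $|\cdot|_F$ and a constant $c_F>0$ such that $\alpha(t)\dot w=Fw+g$, with $\alpha>0$, implies

$$\alpha\frac d{dt}|w|_F\le-c_F|w|_F+|g|_F .$$

If $\alpha\ge1$ and $|\dot\alpha|+\alpha\dot\psi\le c_F/2$, integrating the derivative of $e^\psi\alpha|w|_F$ gives

$$[w]_t\le C\big(\alpha(0)|w(0)|+\|g\|_t\big). \tag{A.15}$$

Apply this to each $\xi^i$ with $\alpha=1$. By (A.11), for small $\varepsilon_*$,

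$$[\xi]_t\le C\varepsilon_*W_t+KD_t. \tag{A.16}$$

Next, let $\Delta=\bar\zeta-\bar Le-\nu$ be the error caused by the delays. From (5),

$$|\Delta(s)|\le2\gamma\int_{\max\{0,s-\bar\tau\}}^s|\dot e(s')|\,ds'+4\gamma r\,\mathbf 1_{[0,\bar\tau]}(s).$$

Since $\dot\psi\le1$, Fubini's theorem, (A.14) and (A.16) give

$$\|\Delta\|_t\le C(r+\|\dot e\|_t)\le C\varepsilon_*W_t+KD_t. \tag{A.17}$$

With $\mu_i=(b_i\delta_i)^{-1}$, equation (A.12) reads $\mu_i\dot z_0^i=-(\bar Lz_0)^i+f^i$, where

$$|f|\le C(\varepsilon_*Z+|\xi|)+|\Delta|+|\nu|+K\omega .$$

We have $\mu_i\ge(b_i\varepsilon_*)^{-1}$, and by (A.11) both $|\dot\mu_i|$ and $\mu_i\dot\psi$ are at most $\varepsilon_*^2/b_i$. So (A.1) holds for small $\varepsilon_*$, and Lemma 1 yields

$$[z_0]_t\le C\varepsilon_*W_t+KD_t. \tag{A.18}$$

Equation (A.13) has the form $\delta_i^{-2}\dot\eta^i=\mathcal A\eta^i+g$ with $|g|\le C(|z_0|+\varepsilon_*Z)+K\omega$. For $\alpha=\delta_i^{-2}$, (A.11) gives $|\dot\alpha|+\alpha\dot\psi\le3\varepsilon_*$. Hence (A.15) and (A.18) give

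$$[\eta]_t\le C\varepsilon_*W_t+KD_t. \tag{A.19}$$

Finally, $|\bar\zeta|\le CZ+|\Delta|+|\nu|$. Together with (A.16)–(A.19), this shows

$$e^{\psi(t)}Z(t)+W_t\le C\varepsilon_*W_t+KD_t .$$

Fix $\varepsilon_*$ so that the earlier smallness conditions hold and $C\varepsilon_*\le1/2$. Then

$$[X]_t+\|\bar\zeta\|_t\le KD_t. \tag{A.20}$$

***Step 3:*** It remains to eliminate $\omega$. Let

$$Y(t)=r+\sup_{0\le s\le t}[X]_s+\|\bar\zeta\|_t\ \ge1 .$$

From (5) and $0\le\dot\psi\le1$ we get $e^\psi|\bar\zeta-\nu|\le CY$. For $x\ge0$ we have $x\le\min\{1,x\}(1+x)$. Since $\vartheta\le N$, it follows that

$$e^\psi\omega\le\vartheta\,(1+e^\psi|\bar\zeta|)\le C\vartheta Y+Ne^\psi|\nu| .$$

As $D_t$ is nondecreasing, (A.20) gives

$$Y(t)\le K\big(r^{\bar m}+\|\nu\|_t\big)+K\int_0^t\vartheta(s)Y(s)\,ds .$$

Gronwall's inequality proves (A.10). ∎

*Proof of Theorem 1:* Let $\varsigma_i=\min\{1,e^{\theta_i/\rho_i}|\bar\zeta^i|\}$, and apply Lemma 3 with

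$$\psi(t)=\varepsilon_*\int_0^tR(s)^{-2/3}ds .$$

***Step 1:*** We derive a decay estimate in terms of $R$. Whenever $\rho_i<\rho_*$, we have $\psi(t)\le t/\rho_*\le\theta_i/\rho_i$. Therefore $\vartheta\le\sum_i\mathbf 1_{\{\rho_i<\rho_*\}}\varsigma_i$. Since $\theta_i\ge1+t$, law (9) gives

$$\mathbf 1_{\{\rho_i<\rho_*\}}\varsigma_i\le\frac d{dt}\min\{\rho_i,\rho_*\}+\frac{\rho_*}{1+t}.$$

Hence $\int_0^t\vartheta\le N\rho_*(1+\ln(1+t))$.

Moreover, $\frac d{dt}(t\rho_i)\ge\rho_i-t(\rho_i-1)/\theta_i\ge0$, so $tR(t)$ is nondecreasing. Thus $R(s)\le tR(t)/s$ for $0<s\le t$, which gives $\psi(t)\ge\frac35\varepsilon_*tR(t)^{-2/3}$. After enlarging $K$, (A.10) becomes

$$|X(t)|+|\bar\zeta(t)|\le Kr^{\bar m}(1+t)^K\exp\Big(-\tfrac35\varepsilon_*\,t\,R(t)^{-2/3}\Big). \tag{A.21}$$

***Step 2:*** We bound $R$. Put $\bar\rho=20^3\rho_*$. For $t\ge\max\{r,\rho_*\}$ we have $\theta_i\le2t$ and $R\le2t$. Suppose that at such a time $\rho_i=R>\bar\rho$. Then

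$$\theta_i/\rho_i\le2t/R\le\tfrac1{10}\varepsilon_*tR^{-2/3},$$

and (A.21) implies

$$\varsigma_i\le Kr^{\bar m}(1+t)^Ke^{-\varepsilon_*tR^{-2/3}/2}\le Kr^{\bar m}(1+t)^Ke^{-\varepsilon_*t^{1/3}/4}.$$

The last expression is at most $1/t$ for all $t\ge t_1$, where $t_1\ge\max\{r,\rho_*\}$ depends only on $r$ and $\mathcal P$. For almost every $t\ge t_1$ with $R(t)>\bar\rho$, law (9) therefore gives

$$\dot R\le\frac1t-\frac{R-1}{2t}\le-\frac R{4t}.$$

It follows that $R(t)\le\max\{\bar\rho,\ 2t_1(t_1/t)^{1/4}\}$ for $t\ge t_1$. Thus $R(t)\le\bar\rho$ for $t\ge t_2:=16t_1^5$. For $t\le t_2$ we have $\rho_i\le r+t_2$.

***Step 3:*** For $t\ge t_2$, the exponential factor in (A.21) is at most $e^{-3t/(2000\rho_*)}$. For $t\le t_2$ it is at most one. With $\lambda=1/(1000\rho_*)$, the function $e^{\lambda t}|X(t)|$ is therefore bounded on $[0,\infty)$ by a number depending only on $r$ and $\mathcal P$. Let $\Gamma(r)$ be the maximum of this number, $\bar\rho$ and $r+t_2$. All assertions follow. ∎

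## APPENDIX B

*Proof of Theorem 2:* Apply Lemma 3 with $\psi=0$. By (10),

$$\vartheta=\sum_i\frac d{dt}\min\{\rho_i,\rho_*\},$$

so $\int_0^\infty\vartheta\le N\rho_*$. Then (A.10) gives (12), and the same bound for $\int_0^t|\bar\zeta|$.

If $\nu\in\mathcal L_1$, then $X,\bar\zeta\in\mathcal L_1$. By (10), each $\rho_i$ has a finite limit. By (3), (4) and (8), also $\dot X\in\mathcal L_1$. Hence $X(t)\to0$. ∎

## APPENDIX C

*Proof of Theorem 3:* The Riccati equation shows that $A-BB^TP$ is Hurwitz. Hence $B^TP=(k_1\ \ k_2)$ with $k_1,k_2>0$. Write $(k_1,k_2)=k(\cos\varphi,\sin\varphi)$ with $k>0$ and $0<\varphi<\pi/2$, and put

$$f(t)=k_1\cos t-k_2\sin t=k\cos(t+\varphi).$$

Then

$$f(t)-f(t-\pi-2\varphi)=2k_1\cos t. \tag{C.1}$$

Choose a smooth $\pi$-periodic function $h:\mathbb R\to[0,1]$ that is supported in $(\pi/2-\varphi,\pi/2)+\pi\mathbb Z$ and equals one on a closed interval of length $\varphi/2$. Let $g(t)=h(t)(k_2\tan t-k_1)$, extended by zero outside the support of $h$. This function is smooth, bounded and nonnegative, and

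$$h(t)f(t)=-g(t)\cos t. \tag{C.2}$$

***Step 1:*** We define the network. Choose an even $n\ge4\pi/\varphi$, so that $n>8$, and let $N=n+1$. For $i\le n$, let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,n\}$, and put

$$t_i=t+\frac{2\pi i}n,\qquad\varrho_i(t)=\Big(\rho_i(0)^3+3\int_0^t\cos^2\!\big(s+\tfrac{2\pi i}n\big)\,ds\Big)^{1/3}.$$

Only agent $N$ has access to the reference, with $a_{N0}=1$. For $i\le n$, set

$$a_{iN}=a_{Ni}=h(t_i),\qquad a_{ii^+}=a_{i^+i}=\frac{\varrho_i(t)^{-1}+g(t_i)}{2k_1}.$$

All other pairs of distinct nodes in $\{1,\dots,n\}$ have weight one. The links to and from $N$ have no delay. For distinct $i,j\le n$, choose $\tau_{ij}\in[0,2\pi)$ with

$$\tau_{ij}\equiv\frac{2\pi(j-i)}n+\begin{cases}\pi+2\varphi,&j=i^+,\\0,&j\ne i^+\end{cases}\pmod{2\pi}.$$

The weights are prescribed functions of time, and they are smooth, symmetric and bounded. The links of constant weight one form the complement of an $n$-cycle, which is connected. Since $2\pi/n\le\varphi/2$, at each time some $i$ has $h(t_i)=1$. So $\bar L(t)$ dominates, as a quadratic form, the expanded Laplacian of one of $n$ fixed connected graphs with $a_{N0}=1$. Each of these is positive definite. Hence $\beta I\le\bar L(t)\le\gamma I$ for suitable $\gamma>\beta>0$.

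***Step 2:*** We verify that

$$y^i(t)=\cos t_i,\quad\rho_i=\varrho_i\quad(i\le n),\qquad y^N\equiv0,\quad\rho_N\equiv\rho_N(0)$$

is a solution, with the output histories given by the same formulas.

Let $i\le n$. If $j\le n$ and $j\notin\{i,i^+\}$, then $x^j(t-\tau_{ij})=x^i(t)$, so this link contributes nothing to $v^i$. By (C.1) and (C.2), the two remaining links give

$$v^i=2k_1a_{ii^+}\cos t_i+h(t_i)f(t_i)=\frac{\cos t_i}{\varrho_i}.$$

Therefore $u^i=-\cos t_i=\ddot y^i$ and $(v^i)^2=\varrho_i^{-2}\cos^2t_i=\dot\varrho_i$, as (1) and (13) require.

For agent $N$ we have $v^N=-\sum_{i\le n}h(t_i)f(t_i)$. This sum is zero, because $h(t+\pi)f(t+\pi)=-h(t)f(t)$ makes the terms $i$ and $i+n/2$ cancel. Thus $u^N=0$ and $\dot\rho_N=0$. All closed-loop equations hold, and (2) fails. ∎
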